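# Beyond Known Utilities: Near-Tight Sample Complexity of Reusable Menu Logs via Multiway Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithms, how many applicants one frozen log needs to evaluate priced menus when the lender has no utility model. A menu has $K$ offers with $m$ adjustable terms each. We assume utility maximization, Lipschitz individual utilities and mean outcomes, and no effect of unchosen offers on mean outcomes. We also assume *tie order* $d<K$: any $d$ utility gaps to an offer are jointly anti-concentrated near zero. For every policy class $\Pi$, uniform accuracy $\varepsilon$ takes $\widetilde\Theta(\mathcal L_d(\Pi,\varepsilon)/\varepsilon^2)$ applicants, where $\mathcal L_d$ is an explicit count of anisotropic boxes meeting $\Pi$. The same holds for policy selection once this count exceeds a constant. The lower bound allows exit payments and a bounded number of decoy contracts.

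For the class of all menus, the count has order $\varepsilon^{-D}$ with $D=\max\{2m,Km/d\}$. If $K\ne2d$, uniform randomization attains the exact frozen minimax rate $(\log N/N)^{1/(D+2)}$. Sequential logging saves at most logarithms in this model. If utility is also known to be nonincreasing in price, the frozen rates are unchanged. For sequential logs over all menus, $D$ is then replaced by $\max\{2m,\,1+(1+K(m-1))/d\}$, which is again tight up to logarithms. Constants and logarithmic powers depend on $K$, $m$ and the other fixed model bounds.

## 1 Introduction

A lender choosing fees and approval terms would like to run one experiment and score every candidate menu from it. The obstacle is self-selection. Changing one offer moves applicants, and their default risks, among all the offers.

Vo et al. (2026) approach this off-policy evaluation (OPE) problem through local disclosure and a scalar cost sensitivity. Anonymous (2026) adds transfers. There, an offer with approval probability $p_a$, burden $b_a$ and transfer $t_a$ has utility

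$$U_a=Vp_a-\Gamma b_a-t_a. \tag{1}$$

Because (1) is known, each menu cuts the space of types $(V,\Gamma)$ into known polygons. If $L$ calibration menus directly label the polygons that the candidates need, about $L/\varepsilon^2$ applicants evaluate all candidates. These labels are consequences of (1). They need not survive an income effect, risk aversion or a private compliance cost.

We let each applicant have an unknown utility function for each offer. Can a log still be reused, and what replaces $L$?

The answer depends on how often several offers are nearly tied. Move each of three offers by $h$ and take the alternating sum of the eight resulting policy values. Only applicants who are nearly indifferent among all three offers contribute. If they have mass $O(h^2)$, seven values predict the eighth to that accuracy. If they have mass of order $h$, the eighth menu can hide an effect of order $h$ that none of the other seven reveals.

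Our results assume utility maximization, Lipschitz regularity, exclusion of unchosen offers and tie order $d$, as stated in Section 2.

- Theorem 1 characterizes the frozen sample complexity of **every** policy class up to logarithms. Its lower bound covers calibration menus of bounded size, including decoys and exit payments.
- For the class of all menus, Corollary 1 finds a threshold at $d=K/2$. Below it, the exponent grows linearly in $K/d$. Above it, the exponent is that of a two-offer problem. Theorem 2 gives the exact frozen rate, including its logarithm, when $K\ne2d$.
- Theorem 3 gives the sequential exponent for all menus when utility is nonincreasing in price. It improves on the frozen exponent exactly when $K>2d$. Without this monotonicity, sequential logging improves no exponent.

## 2 Strategic OPE without a Utility Model

### 2.1 Problem formulation

We study the stage after an initial rejection, within one covariate stratum.

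**Policies.** There are $K\ge2$ offers. Offer $a$ carries a contract $x_a=(t_a,w_a)\in[0,1]^m$, where $t_a$ is the rescaled transfer and $w_a$ collects the other $m-1$ terms. A policy is an *ordinary menu* $x\in\mathcal X=([0,1]^m)^K$, with free exit indexed by $0$. A policy class is any nonempty $\Pi\subseteq\mathcal X$. Distances use the maximum norm.

**Strategic response.** Applicants are iid. Each has hidden functions $u_a:[0,1]^m\to\mathbb R$ and $y_a:[0,1]^m\to[-1,1]$. Exit has utility $u_0=0$. The applicant selects a displayed alternative $S$ of highest utility, with ties broken in a fixed order.

**Outcome.** The lender observes a payoff $Y\in[-1,1]$, which is zero after exit.

**Assumption 1 (Exclusion and regularity).** *Given the applicant, the menu and the selection of contract $v$ for offer $a$, the mean of $Y$ is $y_a(v)$. All $u_a$ and $y_a$ are $\lambda$-Lipschitz.*

The value of a policy is therefore

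$$J(x)=\sum_{s=1}^K\mathbb E\big[y_s(x_s)\mathbf 1\{S=s\}\big].$$

Utilities and outcomes may be arbitrarily dependent. Taking $Y$ to indicate approval, or approval followed by default, gives the denominator and numerator of the default rate.

**Assumption 2 (Tie order $d$).** *For every $x\in\mathcal X$, offer $s$, set $B\subseteq\{0,\dots,K\}\setminus\{s\}$ with $|B|\le d$, and $\eta_j\in(0,1]$,*

$$\mathbb P\big(|u_s(x_s)-u_j(x_j)|\le\eta_j\text{ for all }j\in B\big)\le\kappa\prod_{j\in B}\eta_j .$$

We take $1\le d\le K-1$. A larger $d$ is a stronger assumption. It guarantees dispersion in $d$ directions and puts no upper bound on the dimension of the type. Section 4 gives examples.

**Assumption 3 (Price monotonicity).** *Each $u_a$ is nonincreasing in $t_a$.*

Let $\mathcal P_d$ contain the populations satisfying Assumptions 1 and 2. Let $\mathcal P_d^\downarrow\subset\mathcal P_d$ contain those that also satisfy Assumption 3. We fix $\lambda\ge2$ and $\kappa\ge1$.

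**Observed data and objective.** Each of $N$ applicants sees one menu, and the log records the menu, the selection and $Y$. A *calibration menu* may show up to $H$ contracts for each offer and may set the exit utility to any constant. Our lower bounds allow all calibration menus. Our upper bounds use only ordinary menus.

A log is *frozen* if all its menus are drawn before any response is seen. It is *sequential* if each menu may depend on earlier records. A log *evaluates* $\Pi$, or *selects* from $\Pi$, with accuracy $\varepsilon$ if some rule satisfies, respectively,

$$\mathbb E\sup_{x\in\Pi}|\widehat J(x)-J(x)|\le\varepsilon,\qquad \mathbb E\Big[\sup_{x\in\Pi}J(x)-J(\widehat x)\Big]\le\varepsilon$$

for every population in the stated class. Here $\widehat x\in\Pi$. Positive constants $c,C$ depend only on $(K,m,d,H,\lambda,\kappa)$, and never on $\Pi$.

### 2.2 Policy value decomposition and multiway ties

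A *level* $\ell\in\mathbb N_0^K$ gives offer $a$ the resolution $h_a=2^{-\ell_a}$. Write $|\ell|=\sum_a\ell_a$ and $A(\ell)=\{a:\ell_a\ge1\}$. With sorted entries $\ell_{(1)}\ge\dots\ge\ell_{(K)}$, define

$$\varphi(\ell)=\ell_{(1)}+\sum_{i=3}^{d+1}\ell_{(i)}. \tag{2}$$

The second-largest entry is absent because one near-tie can make two offers pivotal at once.

**Lemma 1 (Interaction bound).** *Let the population lie in $\mathcal P_d$, and let $\|x_a-x_a'\|\le2h_a$ for $a\in A(\ell)$. Let $x^I$ agree with $x'$ on $I$ and with $x$ elsewhere. Then*

$$\Big|\sum_{I\subseteq A(\ell)}(-1)^{|I|}J(x^I)\Big|\le C\,2^{-\varphi(\ell)}.$$

A level-$\ell$ *box* is a product of dyadic cubes of sides $h_1,\dots,h_K$. Cubes are half-open, except at the endpoint $1$. Let $\mathcal N_\ell(\Pi)$ count the level-$\ell$ boxes that meet $\Pi$.

**Definition 1 (Tie covering number).** *For $0<\varepsilon\le1$,*

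$$\mathcal L_d(\Pi,\varepsilon)=\max\{\mathcal N_\ell(\Pi):2^{-\varphi(\ell)}\ge\varepsilon\}.$$

The maximum ranges over the box shapes that can hide an effect of order $\varepsilon$.

## 3 Reusable-Log Estimators and Their Limits

### 3.1 Arbitrary policy classes

Let $[x]_\ell$ be the lower corner of the level-$\ell$ box containing $x$. For an integer $n$, log the menus

$$\mathcal B_n=\{[x]_\ell:x\in\Pi,\ \varphi(\ell)\le n\}$$

equally often, and let $\overline Y(\cdot)$ denote their sample means. The estimator is

$$\widehat J(x)=\sum_{\varphi(\ell)\le n}\ \sum_{I\subseteq A(\ell)}(-1)^{|I|}\,\overline Y\big([x]_{\ell-\mathbf 1_I}\big). \tag{3}$$

Its coefficients do not depend on utilities.

**Theorem 1 (Sample complexity of every class).** *Let $\Pi\subseteq\mathcal X$ be nonempty, let $0<\varepsilon\le c$, and put $\mathcal L=\mathcal L_d(\Pi,\varepsilon)$.*

*(a) Over $\mathcal P_d$, a frozen log with $N\le\mathcal L\,\varepsilon^{-2}\log^C(1/\varepsilon)$ evaluates and selects with accuracy $\varepsilon$.*

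*(b) Over $\mathcal P_d^\downarrow$, every frozen log that evaluates with accuracy $\varepsilon$ has $N\ge c\,\mathcal L\,\varepsilon^{-2}$. The same holds for selection if $\mathcal L\ge C$.*

*(c) Over $\mathcal P_d$, the lower bounds in (b) also hold for sequential logs.*

For the lower bound, we build a group of applicants whose risk is the product of $K$ hidden preference signs. Each sign affects one offer near one contract. A menu that misses any of these $K$ contracts averages the risk to zero. The log must therefore examine the boxes separately.

Since (a) uses only ordinary menus, decoys and exit payments improve the worst-case sample size by at most logarithms.

### 3.2 The class of all menus

Put

$$D=\max\{2m,\ Km/d\}.$$

**Corollary 1 (Tie threshold).** *We have $\mathcal L_d(\mathcal X,\varepsilon)\asymp\varepsilon^{-D}$. Over $\mathcal P_d$ or $\mathcal P_d^\downarrow$, frozen evaluation and selection for $\mathcal X$ take $\widetilde\Theta(\varepsilon^{-(D+2)})$ applicants.*

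For this class, the logarithms can be determined away from the threshold.

**Theorem 2 (Exact frozen rate).** *Let $\Pi=\mathcal X$, $K\ne2d$ and $N\ge C$. Over $\mathcal P_d$ or $\mathcal P_d^\downarrow$, the best accuracy of a frozen log, for either evaluation or selection, has order*

$$\Big(\frac{\log N}{N}\Big)^{1/(D+2)}.$$

*Independent uniform menus attain it. The lower bound also holds when $K=2d$.*

The uniform design does not depend on $d$, although the estimator does.

### 3.3 What a price adds to sequential logging

Under Assumption 3, varying the competitors' prices traces out a distribution function of indifference prices. A sequential log can use it to find the boxes where ties occur and skip the rest. Put

$$D_{\rm seq}=\max\Big\{2m,\ 1+\frac{1+K(m-1)}{d}\Big\}.$$

**Theorem 3 (Sequential exponent).** *Let $\Pi=\mathcal X$ and $0<\varepsilon\le c$. Over $\mathcal P_d^\downarrow$, the least $N$ for which a sequential log evaluates, or selects, with accuracy $\varepsilon$ satisfies*

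$$c\,\varepsilon^{-(D_{\rm seq}+2)}\le N\le\varepsilon^{-(D_{\rm seq}+2)}\log^C(1/\varepsilon).$$

Since $d+1\le K$, we have $D_{\rm seq}\le D$, with strict inequality exactly when $K>2d$. If policies set only prices, then $D_{\rm seq}=2$. With two or more terms per offer and fixed $d$, even the sequential exponent grows linearly in $K$.

## 4 Worked Examples

This section contains calculations from the theorems, not simulations.

**Tie orders.** Add arbitrary uniformly Lipschitz terms $\xi_a(x_a)$, independent of $(V,\Gamma)$, to (1). Suppose $K\ge3$ and $(V,\Gamma)$ has bounded density and bounded support. Suppose also that the points $(p_a,b_a)$ of any three alternatives span a triangle whose area is bounded below throughout $\mathcal X$. Conditioning on $\xi$ and changing variables gives tie order $2$. Alternatively, adding independent offer-specific shocks with bounded densities to any utilities gives tie order $K-1$.

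**Eight offers with two terms each.** The table gives the exponent of $1/\varepsilon$ in the sample complexity for all menus, over $\mathcal P_d^\downarrow$. Testing each menu on an $\varepsilon$-grid separately gives exponent $18$.

| Tie order $d$ | 1 | 2 | 3 | 4 to 7 |
|---|---|---|---|---|
| Frozen | 18 | 10 | 22/3 | 6 |
| Sequential | 12 | 15/2 | 6 | 6 |

**No reuse at tie order one.** When $d=1$, $\varphi(\ell)=\max_a\ell_a$, so $\mathcal L_1$ has the order of the ordinary $\varepsilon$-covering number. For every class, separate rollouts on a net are then optimal for frozen evaluation, up to logarithms.

**A factorial price test.** Let $m=1$ and $d=K-1$. Give each offer the prices $0,1/v,\dots,(v-1)/v$, where $v=2^l\le1/\varepsilon$. Then $\mathcal N_\ell=2^{\sum_a\min(\ell_a,l)}$ and $\varphi(\ell)=|\ell|-\ell_{(2)}$. Maximizing gives $\mathcal L_d\asymp\min\{v^K,v/\varepsilon\}$. One frozen log thus evaluates all $v^K$ candidates with $\widetilde O(v/\varepsilon^3)$ applicants.

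## 5 Related Work

**Strategic evaluation.** Vo et al. (2026) prove consistency under a log-normal cost model. Anonymous (2026) is our starting point. We take from it the frozen-log problem, the exclusion of unchosen offers, and the use of signed combinations of menus. Its guarantees need the known utility (1), but not our regularity and tie assumptions, so neither model contains the other. Kallus and Zhou (2018) evaluate continuous treatments by kernel smoothing. Treating $J$ as a generic Lipschitz function gives the rate $(\log N/N)^{1/(Km+2)}$ of Stone (1982).

**Learning from choices.** The closest sample-complexity result is that of Castiglioni, Lunghi and Marchesi (2026). They learn a multivariate distribution function on a grid from $\widetilde O(\varepsilon^{-3})$ adaptive one-bit queries. Appendix B.4 uses a version of their argument, and for $m=1$ the upper bound in Theorem 3 is essentially their result applied at each own price. Frozen logs, arbitrary classes, non-price terms and the dependence on $d$ require the interaction bound and lower-bound family developed here.

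**Demand and approximation.** Mixed derivatives of choice probabilities are classically linked to densities of taste differences; see Bhattacharya (2019). Blomquist and Newey (2002) use utility maximization to reduce dimension on nonlinear budget sets. Compiani (2022) and Monardo (2026) estimate multiproduct demand nonparametrically under index and invariance restrictions. For $d=1$, Assumption 2 is a margin condition in the sense of Mammen and Tsybakov (1999). Estimator (3) is a sparse-grid formula (Smolyak, 1963). Tilting the index set to remove logarithms follows the energy-based grids of Bungartz and Griebel (2004). Those methods usually assume bounded mixed derivatives, which $J$ need not have.

## 6 Conclusion and Discussion

Under utility maximization, exclusion and Lipschitz regularity, the tie covering number replaces the size of a calibration basis. It determines up to logarithms the frozen evaluation cost of every policy class. Reuse comes from the rarity of multiway ties. A monotone price helps in a different way, by letting a sequential log locate those ties.

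The results treat $K$ and $m$ as fixed, and our constants grow quickly with them. The lower bounds are worst-case statements and do not apply when (1) is known to hold exactly. We leave open the exact logarithms at $K=2d$ and in Theorem 3, and the sequential complexity of an arbitrary class under price monotonicity.

## References

Anonymous. Beyond cost sensitivity: Outcome-aware off-policy evaluation via local disclosure. Under review at ICLR 2027, 2026.

D. Bhattacharya. Integrability and identification in multinomial choice models. arXiv:1902.11017, 2019.

S. Blomquist and W. Newey. Nonparametric estimation with nonlinear budget sets. *Econometrica*, 70(6), 2002.

H.-J. Bungartz and M. Griebel. Sparse grids. *Acta Numerica*, 13, 2004.

M. Castiglioni, A. Lunghi, and A. Marchesi. The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. arXiv:2602.10868, 2026.

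G. Compiani. Market counterfactuals and the specification of multiproduct demand: A nonparametric approach. *Quantitative Economics*, 13(2), 2022.

G. Cormode and S. Muthukrishnan. An improved data stream summary: The count-min sketch and its applications. *Journal of Algorithms*, 55(1), 2005.

N. Kallus and A. Zhou. Policy evaluation and optimization with continuous treatments. In *AISTATS*, 2018.

E. Mammen and A. Tsybakov. Smooth discrimination analysis. *Annals of Statistics*, 27(6), 1999.

J. Monardo. Scalable nonparametric demand estimation in differentiated product markets. arXiv:2610.08467, 2026.

S. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady*, 4, 1963.

C. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10(4), 1982.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

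K. Q. H. Vo, A. G. Reddy, J. Rodemann, S. L. Chau, and K. Muandet. Off-policy evaluation with strategic agents via local disclosure. In *ICML*, 2026. arXiv:2606.07308.

## A Levels and Covering Numbers

**Counting.** The function $\varphi$ is coordinatewise nondecreasing and at least $\ell_{(1)}$. Hence at most $(n+1)^K$ levels have $\varphi\le n$, and for $n\ge1$,

$$\sum_{\varphi(\ell)>n}2^{-\varphi(\ell)}\le Cn^K2^{-n}. \tag{4}$$

**Doubling.** Lowering every positive entry of $\ell\ne0$ by one lowers $\varphi$ by at least one. It divides $\mathcal N_\ell$ by at most $2^{Km}$. Thus

$$\mathcal L_d(\Pi,\varepsilon/2)\le2^{Km}\mathcal L_d(\Pi,\varepsilon). \tag{5}$$

**Rays.** Let $\mathbf e_r$ have $r$ leading ones followed by zeros. A sorted level is uniquely $\sum_rk_r\mathbf e_r$ with $k_r\in\mathbb N_0$. The functions $\ell_{(1)}$, $|\ell|$ and $\varphi$ are linear in $k$. Their values at $\mathbf e_r$ are $1$, $r$ and $q_r$, where $q_1=1$ and $q_r=\min\{r-1,d\}$ for $r\ge2$.

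The ratio $r/q_r$ equals $1$ at $r=1$. It decreases from $2$ on $2\le r\le d+1$, and equals $r/d$ afterwards. Therefore

$$m|\ell|\le D\varphi(\ell), \tag{6}$$

with equality on the ray $r=2$ or $r=K$. If $K\ne2d$, exactly one ray gives equality.

Similarly, $(1+(m-1)r)/q_r$ equals $m$ at $r=1$. It equals $m-1+m/(r-1)\le2m-1$ for $2\le r\le d+1$, and is at most $(1+K(m-1))/d$ afterwards. Therefore

$$\ell_{(1)}+(m-1)|\ell|\le(D_{\rm seq}-1)\varphi(\ell). \tag{7}$$

**Proof of Corollary 1.** We have $\mathcal N_\ell(\mathcal X)=2^{m|\ell|}$. Inequality (6) and its equality case give $\mathcal L_d(\mathcal X,\varepsilon)\asymp\varepsilon^{-D}$. Apply Theorem 1. □

## B Proofs of the Upper Bounds

Each estimator below takes finitely many values. Maximizing it over $\Pi$ gives regret at most twice its uniform error, so it suffices to treat evaluation.

### B.1 Proof of Lemma 1

Write $A=A(\ell)$ and set $h_0=1$. Then $h_j=1$ for all $j\notin A$. By Assumption 2, ties have probability zero at each of the menus $x^I$. The inequality in that assumption also holds for widths above one, since such constraints can be dropped.

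For a list of numbers, let $\pi_d$ be the product of its $d$ smallest entries. We use one observation about the list $(h_0,\dots,h_K)$:

> If the larger of two entries is deleted, the remaining list has $\pi_d\le2^{-\varphi(\ell)}$.

Indeed, a smallest entry survives. The $i$-th smallest survivor is at most the $(i+1)$-th smallest original entry.

Fix the selected offer $s$. For $v\in\{x_s,x_s'\}$ and $j\in\{0,\dots,K\}\setminus\{s\}$, put

$$\delta_j(v)=\begin{cases}\mathbf 1\{u_s(v)>u_j(x_j)\}-\mathbf 1\{u_s(v)>u_j(x_j')\},&j\in A,\\ \mathbf 1\{u_s(v)>u_j(x_j)\},&j\notin A.\end{cases}$$

The alternating sum of $\mathbf 1\{S=s\}$ over the offers in $A\setminus\{s\}$ is $W(v)=\prod_{j\ne s}\delta_j(v)$, and $|W|\le1$. If $W(v)\ne0$, then

$$|u_s(v)-u_j(v_j)|\le2\lambda h_j\quad\text{for all }j\in A\setminus\{s\}\text{ and both }v_j\in\{x_j,x_j'\}. \tag{8}$$

Applying Assumption 2 to the narrowest constraints, at most $d$ of them, gives

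$$\mathbb P(W(v)\ne0)\le C\pi_d\big((h_j)_{j\ne s}\big). \tag{9}$$

If $s\notin A$, offer $s$ contributes $\mathbb E[y_s(x_s)W(x_s)]$. Since $h_s=1$, (9) and the observation bound this by $C2^{-\varphi(\ell)}$.

If $s\in A$, it contributes the expectation of

$$\big(y_s(x_s)-y_s(x_s')\big)W(x_s')+y_s(x_s)\big(W(x_s)-W(x_s')\big).$$

By (9), the first term has absolute mean at most

$$Ch_s\,\pi_d\big((h_j)_{j\ne s}\big)\le C\pi_d(h_0,\dots,h_K)\le C2^{-\varphi(\ell)}.$$

If the second term is nonzero, then $W(v)\ne0$ for some $v\in\{x_s,x_s'\}$, so (8) holds at that $v$. In addition, one of the indicators $\mathbf 1\{u_s(\cdot)>u_i(v_i)\}$ appearing in $W$ differs between $x_s$ and $x_s'$. For this $i$ and $v_i$, we have $|u_s(v)-u_i(v_i)|\le2\lambda h_s$.

Consider the single menu with $v$ for offer $s$, $v_i$ for alternative $i$, and $x_j$ elsewhere. There the gap to $i$ is at most $2\lambda\min\{h_s,h_i\}$, and the gap to each other $j\in A\setminus\{s\}$ is at most $2\lambda h_j$. These widths correspond to deleting the larger of $h_s$ and $h_i$ from the list. Assumption 2 and the observation bound the probability by $C2^{-\varphi(\ell)}$. A union bound over $(v,i,v_i)$ and a sum over $s$ finish the proof. □

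Taking $A$ to be a singleton shows that $J$ is Lipschitz.

### B.2 Proof of Theorem 1(a)

Let

$$\Delta_\ell J(x)=\sum_{I\subseteq A(\ell)}(-1)^{|I|}J([x]_{\ell-\mathbf 1_I}).$$

Lemma 1 gives $|\Delta_\ell J|\le C2^{-\varphi(\ell)}$. The sum over $\ell\le(k,\dots,k)$ telescopes to $J([x]_{(k,\dots,k)})$, which tends to $J(x)$. Hence $J=\sum_\ell\Delta_\ell J$. By (4), keeping only the levels with $\varphi(\ell)\le n$ causes error at most $Cn^K2^{-n}$.

Since $\varphi$ is monotone, (3) uses only menus in $\mathcal B_n$. It follows that

$$\sup_\Pi|\widehat J-J|\le Cn^K\Big(2^{-n}+\max_{\mathcal B_n}|\overline Y-J|\Big). \tag{10}$$

We have $|\mathcal B_n|\le(n+1)^K\mathcal L_d(\Pi,2^{-n})\le2^{Cn}$. Show each menu to $n4^n$ applicants. Hoeffding's maximal inequality bounds the expected maximum in (10) by $C2^{-n}$.

Choose the least $n\ge1$ for which the resulting error bound $Cn^K2^{-n}$ is at most $\varepsilon/2$. Then $2^n\le C\varepsilon^{-1}\log^K(1/\varepsilon)$. Repeated use of (5) gives $\mathcal L_d(\Pi,2^{-n})\le\mathcal L\log^C(1/\varepsilon)$. The total $N=n4^n|\mathcal B_n|$ satisfies the stated bound. □

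### B.3 Upper bound in Theorem 2

Let $E_l$ average a function on $[0,1]^m$ over dyadic cubes of side $2^{-l}$, and set $E_{-1}=0$. The operators

$$\overline\Delta_\ell=\bigotimes_a(E_{\ell_a}-E_{\ell_a-1})$$

are mutually orthogonal projections in $L^2(\mathcal X)$. Each has rank at most $2^{m|\ell|}$, and its kernel has constant diagonal equal to its rank.

The value $\overline\Delta_\ell J(x)$ is an average of the alternating sums in Lemma 1. In that average, one contract for each offer in $A(\ell)$ is uniform on a cube and the other is uniform on its parent. Thus $|\overline\Delta_\ell J|\le C2^{-\varphi(\ell)}$. As before, $J=\sum_\ell\overline\Delta_\ell J$.

Define

$$f(\ell)=\varphi(\ell)-m|\ell|/D\ge0,\qquad\psi(\ell)=\varphi(\ell)-f(\ell)/2.$$

We claim that for every integer $j$,

$$\sum_{j-1<\psi(\ell)\le j}2^{-f(\ell)/2}\le C. \tag{11}$$

Fix one of the $K!$ orderings and use the ray coordinates of Appendix A. Since $K\ne2d$, $f$ is linear with a positive coefficient on every ray except one, say $r^*$. Increasing $k_{r^*}$ by one increases $\psi$ by $q_{r^*}\ge1$. So, given the other coordinates, at most one value of $k_{r^*}$ enters (11). The sum over the other coordinates is a product of convergent geometric series. This proves (11).

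Let $P=\sum_{\psi(\ell)\le n}\overline\Delta_\ell$, with rank $R$ and kernel $\mathcal K$. We have $m|\ell|=D(\psi-f/2)$ and $\varphi=\psi+f/2$. Summing (11) over $j$ gives

$$R\le C2^{Dn},\qquad\|J-PJ\|_\infty\le C2^{-n}.$$

Draw independent uniform menus $X_i$ and put $\widehat J(x)=N^{-1}\sum_iY_i\mathcal K(x,X_i)$. Its mean is $PJ(x)$. Since $P$ is a projection, $\mathbb E\mathcal K(x,X_i)^2=\mathcal K(x,x)=R$, and Cauchy–Schwarz gives $|\mathcal K|\le R$.

Because $\psi\ge\ell_{(1)}/2$, the estimator is constant on each of the $2^{2nKm}$ boxes of level $(2n,\dots,2n)$. Bernstein's maximal inequality yields

$$\mathbb E\|\widehat J-J\|_\infty\le C\Big(2^{-n}+\sqrt{Rn/N}+Rn/N\Big).$$

Take $n=\lfloor\log_2(N/\log N)/(D+2)\rfloor$. □

### B.4 Upper bound in Theorem 3

**Learning one distribution function.** This step is a version of the result of Castiglioni et al. (2026), proved with the dyadic heavy-hitter search of Cormode and Muthukrishnan (2005).

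Let $\mu$ be a subprobability measure on a product of $k=K-1$ dyadic grids, each with at most $2^n$ points. Suppose that at any grid point $t$ we can draw a $[0,1]$-valued observation with mean $F(t)=\mu\{z\le t\}$. The mass of a rectangle is a signed sum of at most $2^k$ values of $F$. For any fixed $C'$, we can therefore estimate it within $\tau=2^{-n}$ from $Cn4^n$ fresh observations, with failure probability at most $2^{-C'n}$.

Visit the full rectangle first, and estimate the mass of each rectangle visited. Whenever an estimate exceeds $2\tau$, *expand* that rectangle by visiting both of its halves in each coordinate that can still be halved.

Suppose all estimates are accurate. Expanded rectangles then have mass above $\tau$. There are at most $(n+1)^k$ shapes, and dyadic rectangles of one shape are disjoint. Hence there are at most $Cn^k2^n$ visits, and we stop the search at this cap in any case.

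An unvisited dyadic rectangle lies inside a visited but unexpanded one, so its mass is at most $3\tau$. Estimate its mass by zero. Each set $\{z\le t\}$ is a disjoint union of at most $(n+1)^k$ dyadic rectangles. Summing their estimates recovers all of $F$ within $Cn^k2^{-n}$, using $Cn^{k+1}8^n$ observations.

**Reduction.** Fix a level $\ell$ with $\varphi(\ell)\le n$ and an offer $s$. On the grid of level-$\ell$ lower corners, fix $x_s$ and the non-price terms of all other offers. By (7), the number of such slices is

$$2^{\ell_s+(m-1)|\ell|}\le2^{(D_{\rm seq}-1)n}.$$

For $j\ne s$, let $R_j$ be the least grid price at which $u_s(x_s)>u_j(R_j,w_j)$, or $\infty$ if there is none. By Assumption 3, almost surely $S=s$ exactly when $u_s(x_s)>0$ and $R_j\le t_j$ for every competing offer $j$. On the grid of competitor prices, define

$$\mu^0(\cdot)=\mathbb P\big(u_s(x_s)>0,\ R\in\cdot\,\big),\qquad\mu^1(\cdot)=\mathbb E\Big[\tfrac{1+y_s(x_s)}2\,\mathbf 1\{u_s(x_s)>0,\ R\in\cdot\,\}\Big].$$

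Their distribution functions $F^0,F^1$ are the means of the observables $\mathbf 1\{S=s\}$ and $\frac{1+Y}2\mathbf 1\{S=s\}$. Offer $s$ contributes $2F^1-F^0$ to $J$.

Run the search for both measures in every slice, for every $s$ and $\ell$. At most $2^{Cn}$ rectangle masses are estimated, so a large enough $C'$ makes the total failure probability at most $2^{-n}$. Outside that event, we know $J$ on $\mathcal B_n$ within $Cn^K2^{-n}$.

Substitute these estimates into (3) and clip to $[-1,1]$. By (10), the expected uniform error is at most $Cn^{2K}2^{-n}$. The sample size is at most $Cn^{2K}2^{(D_{\rm seq}+2)n}$. Choose the least $n\ge1$ that makes the error bound at most $\varepsilon/2$. □

## C Proofs of the Lower Bounds

We use Pinsker's and Fano's inequalities and the chain rule for KL divergence; see Tsybakov (2009).

### C.1 A population with hidden boxes

Fix a level $\ell$ and relabel the offers so that $h_1\le\dots\le h_K$.

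**Admissible boxes.** For each offer $a$, choose a residue vector modulo $3$. Let $\mathcal Q_a$ contain the dyadic cubes of side $h_a$ whose index vectors have that residue. Distinct cubes in $\mathcal Q_a$ are at distance at least $2h_a$. Their enlargements

$$Q_a^+=\{v:\operatorname{dist}(v,Q_a)<h_a\}$$

are therefore disjoint.

Call $Q=\prod_aQ_a$ *admissible* if each $Q_a\in\mathcal Q_a$, and write $Q^+=\prod_aQ_a^+$. A calibration menu *touches* $Q$ if, for every $a$, it shows a contract for offer $a$ in $Q_a^+$. Let $T(Q)$ count the logged menus that touch $Q$. One menu touches at most $H^K$ admissible boxes, so

$$\sum_QT(Q)\le NH^K. \tag{12}$$

**Utilities.** Let $z_1=0$, and let $z_2,\dots,z_{d+1}$ be the standard basis of $\mathbb R^d$. Choose the remaining $z_a\in\mathbb Z^d$ so that any $d+1$ of the points are affinely independent. This is possible because each new point must avoid only finitely many hyperplanes. Put $Z=\max_a\|z_a\|_1$.

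An applicant independently draws $\theta$ uniform on $[-1,1]^d$, a fair sign $\sigma_{a,Q_a}$ for each $Q_a\in\mathcal Q_a$, and a fair bit $\zeta$. Call the applicant *loyal* if $\zeta=1$. For a slope $\beta\in\{0,1\}$ and offsets $c_a\in[0,1]$, the utility of contract $v=(t,w)$ is

$$\begin{aligned}u_a(v)={}&Z+4+z_a^\top\theta-\beta t+c_a+o_a+(2Z+5)\,\zeta\,\mathbf 1\{a=1\}\\&+\frac12\sum_{Q_a\in\mathcal Q_a}\sigma_{a,Q_a}\big(h_a-\operatorname{dist}(v,Q_a)\big)_+ ,\end{aligned}$$

where $o_1=0$, $o_2=h_2/2$ and $o_a=h_a/4$ for $a\ge3$.

The separation of the cubes makes the last term $\frac12$-Lipschitz. Thus $u_a$ is $\frac32$-Lipschitz, and it is decreasing in price when $\beta=1$. Without the loyalty term, all offer utilities lie in $[2,2Z+6]$. A loyal applicant's utility for any contract of offer $1$ exceeds this whole range.

To check Assumption 2, note first that the event is empty if $0\in B$. Otherwise, condition on the signs and $\zeta$. The gaps are affine in $\theta$, with linearly independent integer gradients. Complete these gradients by coordinate vectors to a nonsingular integer matrix. Its determinant has absolute value at least one, so a change of variables bounds the probability by $\prod_{j\in B}\eta_j$.

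After any offer is selected, let $Y\in\{-1,1\}$. The null population $P_0$ has all $y_a\equiv0$.

**Tie points.** A point $x^*$ of an admissible box is a *tie point* if, for some $\theta^*\in[0,\frac12]^d$,

$$z_a^\top\theta^*-\beta t_a^*+c_a\quad\text{is the same for all }a. \tag{13}$$

Put $c_0=2^{-K-2}(16Z)^{-d}$.

**Lemma 2 (Hidden box).** *Let $x^*\in Q$ be a tie point and let $|\gamma|\le c_02^{-\varphi(\ell)}$. There is a population $P_\gamma\in\mathcal P_d$ with the same utilities as $P_0$ and the following properties.*

*(i) $J_\gamma(x^*)=\gamma$, $J_\gamma=0$ outside $Q^+$, and $J_{-\gamma}=-J_\gamma$.*

*(ii) The record from a menu that does not touch $Q$ has the same law under $P_\gamma$ and $P_0$. For any calibration menu, the KL divergence between the two laws, in either direction, is at most $4^{K+1}\gamma^2$.*

*Proof.* Write $\sigma_a=\sigma_{a,Q_a}$. Define

$$G=\theta^*+\frac1{8Z}\big([0,h_1]\times[0,h_3]\times\dots\times[0,h_{d+1}]\big),$$

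with only the first factor present when $d=1$. Then $g=\mathbb P(\theta\in G)=(16Z)^{-d}2^{-\varphi(\ell)}$. Put $\rho=2^{K+2}\gamma/g\in[-1,1]$. Keep $y_a\equiv0$ for $a\ge2$, and let $y_1$ be the constant function

$$y_1=\frac\rho2\,\mathbf 1\{\zeta=0,\ \theta\in G\}\ \sigma_1\prod_{a\ge2}(-\sigma_a).$$

If a menu does not touch $Q$, some $\sigma_a$ enters no displayed utility. Averaging over that sign shows that $Y$ has mean zero given the selection. This proves the first claim in (ii), and that $J_\gamma=0$ outside $Q^+$. Oddness in $\gamma$ is immediate.

At $x^*$, a non-loyal applicant with $\theta\in G$ has

$$u_a-u_1=o_a+\tfrac12(\sigma_ah_a-\sigma_1h_1)+z_a^\top(\theta-\theta^*).$$

For $a=2$, the last term lies in $[0,h_1/8]$. The difference is then negative exactly when $\sigma_1=1$ and $\sigma_2=-1$.

For $a\ge3$, the last term has absolute value at most $h_a/8$. When $a\le d+1$, this holds because it is one coordinate of $\theta-\theta^*$. When $a>d+1$, it holds because every side of $G$ is at most $h_a/(8Z)$. Given $\sigma_1=1$, the difference is therefore negative exactly when $\sigma_a=-1$.

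So this applicant selects offer $1$ exactly when $\sigma_1=1$ and all other $\sigma_a=-1$. On that event $y_1=\rho/2$. Hence $J_\gamma(x^*)=\frac\rho2\cdot\frac12\,g\,2^{-K}=\gamma$.

Now fix a calibration menu and a displayed contract $v$ of offer $1$. Let $\alpha_v$ be the probability that $v$ ranks first among the displayed contracts of that offer. This event depends only on the signs of offer $1$. Therefore

$$\big|\mathbb E[Y\mathbf 1\{v\text{ selected}\}]\big|\le|\rho|\,g\,\alpha_v/4.$$

If this expectation is nonzero, some non-loyal applicant selects $v$, and so finds it at least as good as exit. Every loyal applicant who ranks $v$ first among the contracts of offer $1$ then selects it. Thus $\mathbb P(v\text{ selected})\ge\alpha_v/2$.

It follows that the mean of $Y$ given any selection has absolute value at most $|\rho|g/2=2^{K+1}|\gamma|\le\frac12$. The law of the selection is the same under both populations. Two $\pm1$ variables with means $0$ and $e$, where $|e|\le\frac12$, have KL divergence at most $e^2$ in either direction. This proves (ii). □

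**Lemma 3 (Two-point bound).** *Let $x^*\in\Pi\cap Q$ be a tie point and let $0<\gamma\le c_02^{-\varphi(\ell)}$. Suppose a sequential log has $\mathbb E_0T(Q)\le4^{-K-3}\gamma^{-2}$. Then its expected evaluation error is at least $\gamma/4$ under $P_\gamma$ or $P_{-\gamma}$. The same holds for selection if $\Pi\not\subseteq Q^+$.*

*Proof.* By the chain rule and Lemma 2, the divergence from the law of the log under $P_0$ to its law under $P_{\pm\gamma}$ is at most $1/16$. By Pinsker's inequality and the triangle inequality, the laws under $P_\gamma$ and $P_{-\gamma}$ are within total variation $\frac12$.

For any output, the two evaluation errors sum to at least $2\gamma$. If $\Pi$ has a point outside $Q^+$, the two regrets sum to at least

$$\big(\gamma-J_\gamma(\widehat x)\big)+\big(0+J_\gamma(\widehat x)\big)=\gamma.$$

In both cases the two expected losses sum to at least $\gamma/2$. □

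### C.2 Proof of Theorem 1(b) and (c)

Set $\gamma=5\varepsilon$, with $\varepsilon$ small enough that $\gamma\le c_0$. Let $\ell$ attain $\mathcal L_d(\Pi,\gamma/c_0)$, so that $\gamma\le c_02^{-\varphi(\ell)}$.

Choose the residues that make the most boxes meeting $\Pi$ admissible. By (5), their number $M$ satisfies

$$M\ge3^{-Km}\mathcal L_d(\Pi,\gamma/c_0)\ge c\mathcal L.$$

If $\mathcal L\ge C$, then $M\ge2$, and no single $Q^+$ contains $\Pi$.

For (b), the log is frozen, so $\mathbb ET(Q)$ does not depend on the population. By (12), one of the $M$ boxes has $\mathbb ET(Q)\le NH^K/M$. Pick $x^*\in\Pi\cap Q$, and set $\beta=1$ and $c_a=t_a^*$. Then (13) holds with $\theta^*=0$, and the populations lie in $\mathcal P_d^\downarrow$.

For (c), set $\beta=0$ and all $c_a=0$. Every point of every admissible box is then a tie point of the same null population. By (12), one of the $M$ boxes has $\mathbb E_0T(Q)\le NH^K/M$.

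In both cases, Lemma 3 gives expected loss at least $5\varepsilon/4$ unless $NH^K/M>4^{-K-3}\gamma^{-2}$. Hence $N\ge c\mathcal L\varepsilon^{-2}$. □

### C.3 Lower bound in Theorem 3

Let $r\in\{2,K\}$ and $q=q_r$. Take $\ell=l\,\mathbf e_r$ and $h=2^{-l}$, so that $2^{-\varphi(\ell)}=h^q$. Use zero residues, $\beta=1$ and all $c_a=0$. This defines one null population in $\mathcal P_d^\downarrow$.

We construct many tie points for it. Choose:

- a number $\tau\in3h\mathbb Z\cap[\frac13,\frac23]$;
- a vector $\theta^*$ whose first $q$ coordinates lie in $3h\mathbb Z\cap[0,\frac1{3Z}]$ and whose other coordinates are zero;
- non-price terms in $3h\mathbb Z\cap[0,1)$ for offers $1,\dots,r$, and zero for the other offers.

Set $t_a^*=\tau+z_a^\top\theta^*$. These prices lie in $3h\mathbb Z\cap[0,1]$, and none equals $1$ because $3\nmid2^l$. Thus $x^*$ lies in an admissible box and satisfies (13).

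The prices $t_1^*,\dots,t_{q+1}^*$ determine $(\tau,\theta^*)$, and $q+1\le r$. Different choices therefore give different boxes. For small $h$, their number is $M\ge ch^{-(q+1+r(m-1))}$.

Put $\gamma=5\varepsilon$, and take the smallest dyadic $h$ with $c_0h^q\ge\gamma$. By (12), some box has $\mathbb E_0T(Q)\le NH^K/M$. Lemma 3 then forces

$$N\ge cM\varepsilon^{-2}\ge c\,\varepsilon^{-2-(q+1+r(m-1))/q}.$$

The fraction in the exponent equals $2m$ when $r=2$. It equals $1+(1+K(m-1))/d$ when $r=K$. Take the larger. □

### C.4 Lower bound in Theorem 2

Choose $r\in\{2,K\}$ with $rm/q=D$, where $q=q_r$. Again take $\ell=l\,\mathbf e_r$, $h=2^{-l}$, zero residues and $\beta=1$. Let $\mathbb G=3h\mathbb Z\cap[0,\frac12)$, which has at least $1/(6h)$ points.

Take offsets $c_1,\dots,c_r\in\mathbb G$ and $c_a=0$ for $a>r$. A *label* consists of $\tau\in\mathbb G$ and $w_1,\dots,w_r\in\mathbb G^{m-1}$. It defines the point with prices $t_a^*=\tau+c_a$, non-price terms $w_a$ for $a\le r$, and zero non-price terms for $a>r$. This is a tie point with $\theta^*=0$. For fixed offsets, the $M\ge1/(6h)$ labels give distinct admissible boxes.

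For fixed $\tau$, varying the offsets and the $w_a$ gives $|\mathbb G|^{rm}$ distinct admissible boxes. Because the log is frozen, $\mathbb ET(Q)$ does not depend on the population. By (12), its average over offsets and labels is at most $CNh^{rm}$. Fix offsets for which its average over labels obeys this bound.

Put $\gamma=c_0h^q$. Draw a label uniformly and generate the log from the corresponding $P_\gamma$. The mutual information $I$ between label and log is at most the average divergence to the common null $P_0$. Lemma 2 gives

$$I\le CNh^{2q+rm}.$$

Take the largest dyadic $h$ with $h^{2q+rm}\le c'\log N/N$. For $c'\le1$ and large $N$, we have $\log M\ge\log N/(4q+2rm)$. A small enough constant $c'$ therefore gives $I\le\frac14\log M$. By Fano's inequality, every rule misidentifies the label with probability at least $\frac12$ when $N$ is large.

The enlarged boxes are disjoint, and $J_\gamma$ vanishes outside the true one. A selection rule therefore has regret at least $\gamma$ with probability at least $\frac12$. For an evaluation rule, decode the label by maximizing $\widehat J$ over the tie points. A wrong label forces uniform error at least $\gamma/2$. Both expected losses are thus at least

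$$\frac\gamma4\asymp\Big(\frac{\log N}N\Big)^{q/(2q+rm)}=\Big(\frac{\log N}N\Big)^{1/(D+2)}.\qquad\square$$
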